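# Constant-Factor Generator Placement in Stand-alone DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract**—A stand-alone direct-current microgrid (DC-MG) has no substation, so its losses and voltages depend on where its generators are placed. This paper studies the choice of at most $k$ sites in a network of arbitrary topology, with nonnegative constant-power loads, a common voltage band $[a,b]$ with $a\ge b/2$, and no line constraints. A deterministic polynomial-time algorithm is given whose guarantees involve only an absolute, though very large, constant $C$. For given generator ratings, it finds a placement whose loadability is within a factor $C$ of the optimum. For unlimited ratings, if some placement can carry $C$ times the peak load, it finds a feasible placement whose total loss over the load scenarios is within a factor $C$ of that of every such placement. For constant-current loads without voltage limits, the loss guarantee needs no such reserve. In particular, the trace of the inverse grounded Laplacian, which is the objective of leader selection, can be minimized within a constant factor on every connected weighted graph. The bound of $k$ sites is never exceeded. Unless P = NP, the constant cannot be made arbitrarily close to one.

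## I. Introduction

DC-MGs on ships, on aircraft and at remote sites are supplied entirely by their own generators. Once these are in place, the dispatch is well understood. Gan and Low [1] gave conditions under which the second-order cone programming (SOCP) relaxation of the optimal power flow (OPF) problem is exact in DC networks. Li, Liu, Wang, Low and Mei [2] proved exactness for stand-alone DC-MGs with uniform voltage upper bounds and no line constraints, whatever the topology. The generator locations are an input in [2], whose radial test systems use buses 5, 10, 15 and so on. This paper asks whether the locations can also be chosen with a guarantee that is independent of the network.

Generator placement has a large literature, based mainly on heuristics and mixed-integer programming [3]. For DC networks, a mixed-integer SOCP is given in [4]. These methods do not combine polynomial running time with a bound on the quality of the solution. Such bounds have been studied for the different problem of reconfiguring lines [5], [6].

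The closest theoretical work concerns leader selection, in which $k$ nodes are grounded so as to minimize the trace of the inverse Laplacian [7], [8]. This is a special case of loss minimization with constant-current loads. Convex relaxations are studied in [8], greedy algorithms in [9]–[11], and graphs of bounded treewidth in [11]. By supermodularity, the greedy algorithm achieves a constant fraction of the best possible *reduction* of the objective. Its ratio for the objective itself is unbounded, even for $k=3$ (Section IV). We know of no earlier constant-factor algorithm for general graphs.

Constant factors are known for metric $k$-center [12], metric $k$-median [13], and the two together [14]. In those problems each client uses one facility and is unaffected by other clients. In an electrical network a load draws current from many generators, and its voltage depends on the other loads. We therefore replace distances by harmonic functions, in three steps.

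- **Step 1**: *Pruning.* Each generator is assigned a cell of buses. Among the generators whose cells could be supplied cheaply from outside, a fixed fraction can be removed at once.
- **Step 2**: *Completion.* If a partial placement can be made good by adding $r$ generators, then $O(r)$ generators that do nearly as well can be found.
- **Step 3**: *Load pockets.* Given nearly $k$ disjoint regions that are expensive to supply from outside, most generators of an unknown optimal placement can be replaced by sites chosen locally.

The algorithm alternates these steps. Each pass either returns $k$ or fewer sites, or produces a better family of pockets. Only the pockets are carried to the next pass, so errors do not accumulate.

Step 2 borrows from local search for facility location [15] and greedy submodular covering [16]. Step 3 is similar in spirit to the well-separated pairs of centers used for metric clustering in [17].

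Section II formulates the problem. Section III states the results and the algorithm. Section IV gives two examples, including the hardness result. Section V discusses limitations, and Section VI concludes. The main proofs are in the Appendix.

## II. Placement Problem of DC-MGs

### A. Basic Formulation

The network is a connected graph on the buses $\mathcal N=\{1,\dots,n\}$, with conductances $y_{ij}>0$ and Laplacian $L$. We are given candidate sites $\mathcal F\subseteq\mathcal N$ and an integer $1\le k\le|\mathcal F|$. A *placement* is a nonempty set $S\subseteq\mathcal F$. It is a *$k$-placement* if $|S|\le k$. A generator at site $i$ has rating $\overline g_i>0$. For a load vector $d\ge0$, the dispatch problem is that of [2] with the loss objective:

$$
\begin{aligned}
\mathrm{OPF}(S,d):\quad \min_{g,V}\ &\sum_{i\in\mathcal N}(g_i-d_i)\\
\text{s.t. }\ &g_i-d_i=\sum_{j:j\sim i}V_i(V_i-V_j)y_{ij},\quad i\in\mathcal N;\\
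&0\le g_i\le\overline g_i\ \ (i\in S),\qquad g_i=0\ \ (i\notin S);\\
&a\le V_i\le b,\quad i\in\mathcal N.
\end{aligned}
$$

We say that $S$ *carries* $d$ if this problem is feasible. The ratings are *unlimited* if every $\overline g_i=\infty$, which models generators that are sized after they are sited.

The planning data are a peak load $\hat d$ and load scenarios $d^1,\dots,d^m$. The *loadability* $t(S)$ is the supremum of the $t\ge0$ for which $S$ carries $t\hat d$. The *loss* $\ell(S)$ is the sum over $\omega$ of the optimal values of $\mathrm{OPF}(S,d^\omega)$. All finite data are rational.

### B. Assumptions

**Assumption 1.** $0<b/2\le a<b$.

**Assumption 2.** $\hat d\ne0$, and $0\le d^\omega\le\hat d$ for every $\omega$.

Both assumptions are in force throughout. The first covers the usual band of 0.95 to 1.05 p.u. The second says that loads only consume power and stay below their peaks.

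### C. Transformation to a Linear Network

For nonempty $X\subseteq\mathcal N$, delete the rows and columns of $L$ indexed by $X$, invert, and pad with zeros. Call the resulting $n\times n$ matrix $G_X$, and put

$$
J(X)=\sum_{\omega=1}^m (d^\omega)^TG_Xd^\omega,\qquad \Delta(X)=\|G_X\hat d\|_\infty .
$$

These are the loss and the largest voltage drop when the buses in $X$ are held at a common voltage and the loads draw constant currents.

**Lemma 1.** *Let $S$ be a placement.*

1. *Suppose the ratings are unlimited. If $S$ carries $d$, then $\|G_Sd\|_\infty\le b(b-a)$ and the optimal loss is at least $d^TG_Sd/b^2$. If $\|G_Sd\|_\infty\le a(b-a)$, then $S$ carries $d$ with loss at most $d^TG_Sd/a^2$.*
2. *Suppose the ratings are finite. Join each $s\in\mathcal F$ to a new unloaded bus $s'$ by a line of conductance $\overline g_s/(b(b-a))$. Let $S'=\{s':s\in S\}$, and let $\Delta'$ denote $\Delta$ in the enlarged network. Then*
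$$a(b-a)\le t(S)\,\Delta'(S')\le 3b(b-a).$$

Appendix B proves Lemma 1 by a standard fixed-point comparison (cf. [18]). The lemma reduces the nonlinear problem to controlling $J$ and $\Delta$ with a single placement.

## III. Constant-Factor Placement

### A. Main Results

**Theorem 1.** *There are an absolute constant $C_0$ and a deterministic polynomial-time algorithm with the following property. Given $\Lambda,\delta>0$ such that some $k$-placement $O$ satisfies*

$$J(O)\le\Lambda,\qquad \Delta(O)\le\delta, \tag{1}$$

*the algorithm returns a $k$-placement $S$ with $J(S)\le C_0\Lambda$ and $\Delta(S)\le C_0\delta$.*

Searching over $\Lambda$ or $\delta$ and applying Lemma 1 gives the approximation results.

**Theorem 2.** *Let $C=12C_0$. Under Assumptions 1 and 2, each of the following can be done in deterministic polynomial time.*

1. *Minimize $J$, or minimize $\Delta$, over $k$-placements within a factor $C$.*
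2. *For finite ratings, find a $k$-placement $S$ with $t(S)\ge t(O)/C$ for every $k$-placement $O$.*
3. *For unlimited ratings, provided some $k$-placement carries $C\hat d$, find a $k$-placement $S$ that carries $\hat d$ and every scenario, and has $\ell(S)\le C\,\ell(O)$ for every $k$-placement $O$ that carries $C\hat d$.*

**Remark 1.** If the scenarios are the $n$ unit vectors, then $J(S)=\operatorname{tr}G_S$, so part 1 covers leader selection. If $\hat d_i=\sum_jy_{ij}$, then $\Delta(S)$ is the largest expected time for the random walk on the network to hit $S$.

Theorem 1 rests on four lemmas. We write $A^c=\mathcal N\setminus A$, $X+s=X\cup\{s\}$ and $Q(f)=f^TLf$. A function $f$ is *harmonic* at $i$ if $(Lf)_i=0$.

### B. Cells and Pruning

Let $|S|\ge2$. For $z\in S$, let $H_z$ equal $1$ at $z$, vanish on the rest of $S$, and be harmonic off $S$. Thus $H_z(i)$ is the share of a current drawn at $i$ that is supplied by $z$. These functions are nonnegative and sum to one. Define the *cell* of $z$ by

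$$A_z=\{i:H_z(i)>1/2\}.$$

The cells are disjoint, and $A_z\cap S=\{z\}$. Put $c_z=Q(H_z)>0$, and let $\rho_z=J(S\setminus\{z\})-J(S)$ be the cost of removing $z$.

**Lemma 2.** *For every $T\subseteq S$ and every $z\in S$,*

$$\sum_{z'\in T}\rho_{z'}\le13\Big(J(S)+\sum_{z'\in T}J(A_{z'}^c)\Big), \tag{2}$$

$$\hat d^TH_z\le c_z\big(8\Delta(S)+4\Delta(A_z^c)\big). \tag{3}$$

The proof is in Appendix C. The quantities $J(A_z^c)$ and $\Delta(A_z^c)$ describe the cell when every bus outside it is a generator. Lemma 2 shows that this optimistic test, together with the quality of $S$, bounds the true cost of removal.

**Lemma 3.** *For nonempty $T\subseteq S$, one can find in polynomial time a set $R\subseteq T$ with $|R|\ge|T|/8$ and $R\ne S$ such that*

$$J(S\setminus R)\le27J(S)+26\sum_{z\in T}J(A_z^c),$$

$$\Delta(S\setminus R)\le17\Delta(S)+8\max_{z\in T}\Delta(A_z^c).$$

The proof is in Appendix D.

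### C. Completion of a Partial Placement

**Lemma 4.** *Let $Z\subseteq\mathcal F$, an integer $1\le r\le4n$, and $\Lambda',\delta'>0$ be given. Suppose that for some unknown $B$ with $|B|\le r$, the set $Z\cup B$ is a placement with $J(Z\cup B)\le\Lambda'$ and $\Delta(Z\cup B)\le\delta'$. Then one can find in polynomial time a placement $S\supseteq Z$ with*

$$|S\setminus Z|\le207r,\qquad J(S)\le2\Lambda',\qquad \Delta(S)\le14\delta'.$$

The proof is in Appendix E. The number of added generators does not depend on $|Z|$, and it has no logarithmic factor of the kind produced by ordinary greedy covering.

### D. Load Pockets

Fix $\Lambda$ and $\delta$. For $\sigma>0$, a set $A\subsetneq\mathcal N$ is a *$\sigma$-pocket* if

$$J(A^c)>4\Lambda/\sigma\qquad\text{or}\qquad\Delta(A^c)>4\delta .$$

A *$\sigma$-packing* is a family of pairwise disjoint $\sigma$-pockets with at least $k-\sigma$ and at most $k$ members. The empty family is a $k$-packing.

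**Lemma 5.** *Suppose the $k$-placement $O$ satisfies (1). From a $\sigma$-packing, and without knowing $O$, one can find in polynomial time a set $Z\subseteq\mathcal F$ with $|Z|\le k$ and the following property. For some $B\subseteq O$ with $|B|\le4\sigma$, the set $Z\cup B$ is nonempty and*

$$J(Z\cup B)\le66\Lambda,\qquad\Delta(Z\cup B)\le8\delta .$$

The proof is in Appendix F. The constants do not depend on how the packing was found. Hence the cells of a poor placement can be used to rebuild a good one.

### E. The Algorithm

Start with $\sigma=k$ and the empty packing.

1. Compute $Z$ by Lemma 5. If $\sigma<1/4$, return $Z$.
2. Extend $Z$ to $S$ by Lemma 4, with $r=\lfloor4\sigma\rfloor$, $\Lambda'=66\Lambda$ and $\delta'=8\delta$.
3. If $|S|\le k$, return $S$.
4. If at least $k-\sigma/2$ cells of $S$ are $(\sigma/2)$-pockets, take them as the new packing, keeping only $k$ if there are more. Then halve $\sigma$, discard $S$, and go to line 1.
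5. Otherwise, let $T$ consist of $\lceil|S|-k+\sigma/2\rceil$ generators whose cells are not $(\sigma/2)$-pockets. Replace $S$ by the set $S\setminus R$ of Lemma 3, and go to line 3.

Appendix G shows that this algorithm proves Theorem 1. Appendix H deduces Theorem 2.

## IV. Case Studies

### A. 4-bus System

Take a star with three leaves, unit conductances, one scenario with a unit load at each leaf, $\mathcal F=\mathcal N$ and $k=3$. A single generator gives $J=3$ at the center and $J=6$ at a leaf. The greedy algorithm therefore starts at the center and ends with $J=1$, while the three leaves give $J=0$.

For the trace objective, replace each leaf by a cluster of $N$ buses joined by very large conductances. The first choice costs about $3N$ at the center and about $4N$ elsewhere. The greedy algorithm ends with a value of at least $N$, while one generator per cluster gives about $1/3$.

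### B. Cubic Networks

The vertex cover reduction used in [10] shows that a constant factor is the best kind of guarantee available.

**Theorem 3.** *Assume P $\ne$ NP. Minimizing $J$ over $k$-placements has no polynomial-time approximation scheme. If $a>2b/3$, neither part 2 nor part 3 of Theorem 2 holds with a constant $C<3a/(2b)$.*

*Proof.* Take a connected cubic graph with unit conductances, $\mathcal F=\mathcal N$, $k<n$, and the single scenario $d^1=\hat d=\mathbf 1$. Suppose $|S|=k$ and $\nu$ lines have no endpoint in $S$. On $S^c$ we have $G_S=\frac13\sum_{j\ge0}(M/3)^j$, where $M$ is the adjacency matrix induced on $S^c$. Hence

$$J(S)\ge(n-k)/3+2\nu/9,$$

with equality when $\nu=0$.

Let $k$ be the vertex cover number, so that $k\ge n/2$. A $(1+\eta)$-approximate placement, enlarged to size $k$, has $\nu\le3\eta n/2$. It therefore yields a cover of size at most $(1+3\eta)k$. By trying every $k$, an approximation scheme for $J$ would give one for vertex cover in cubic graphs, which is APX-hard [19].

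Next, $\Delta(S)=1/3$ if $\nu=0$, and $\Delta(S)\ge1/2$ otherwise. By Lemma 1, the loadability is at least $3a(b-a)$ in the first case and at most $2b(b-a)$ in the second. The same holds with finite ratings $6b^2$, which exclude no operating point. Part 2 with $C<3a/(2b)$ would therefore decide vertex cover. So would part 3, applied to a uniform peak load slightly above $2b(b-a)$. ∎

In particular, some load reserve is unavoidable in part 3. For the band of 0.95 to 1.05 p.u., the factor must exceed 1.35.

## V. Discussion on the Constant and the Model

The proof gives $C_0=6792\cdot27^{56}$. Theorems 1 and 2 therefore settle the order of approximability, but they are not practical design margins. Nearly all of the constant comes from repeated pruning. If extra generators are allowed, Lemma 4 with $Z=\emptyset$ gives the factors 2 for $J$ and 14 for $\Delta$ with at most $207k$ sites.

The results do not cover line constraints or site-dependent installation costs. Finite ratings are covered for loadability, but not for loss.

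## VI. Conclusions

For stand-alone DC-MGs without line constraints, under Assumptions 1 and 2, the following hold on every topology.

1. With given ratings, the best loadability of $k$ generators can be approximated within an absolute constant in the nonlinear power flow model.
2. With unlimited ratings and a constant load reserve, one placement meets the voltage limits and has loss within a constant of the best placement that has this reserve.
3. For constant-current loads without voltage limits, including leader selection, the minimum loss can be approximated within a constant with no reserve.

The best constants remain open.

## Appendix

### A. Standard Facts

Write $J_d(X)=d^TG_Xd$ for a single load vector $d\ge0$.

*Comparison.* If $X\ne\emptyset$, $f\ge0$ on $X$, and $Lf\ge0$ off $X$, then $f\ge0$. The same holds for $L$ plus a nonzero nonnegative diagonal matrix, and then $X$ may be empty. Consequently $G_X$ is entrywise nonnegative and nonincreasing in $X$. So $J$ and $\Delta$ are nonincreasing.

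*Energy.* If $f$ vanishes on $X$, then $d^Tf=(G_Xd)^TLf$. By Cauchy–Schwarz,

$$(d^Tf)^2\le J_d(X)\,Q(f). \tag{4}$$

*Adding a generator.* For $s\notin X$, let $h^X_s=G_X(\cdot,s)/G_X(s,s)$. This function is $1$ at $s$, zero on $X$, and harmonic elsewhere. It takes values in $[0,1]$ and is nonincreasing in $X$. Block inversion gives

$$G_X-G_{X+s}=G_X(s,s)\,h_s^X(h_s^X)^T. \tag{5}$$

The right side is entrywise nonincreasing in $X$. This gives the supermodularity used in [9]–[11]:

$$J(X)-J(X\cup B)\le\sum_{s\in B}\big(J(X)-J(X+s)\big). \tag{6}$$

*Disjoint regions.* If $A_1,\dots,A_p$ are disjoint and $X\neq\emptyset$, then

$$\sum_jJ(A_j^c\cup X)\le J(X). \tag{7}$$

Indeed, the matrices $G_{A_j^c\cup X}$ are supported on the disjoint blocks $A_j\times A_j$, and each is entrywise at most $G_X$.

*Kron reduction* [20]. The matrix $\tilde L=(H_z^TLH_{z'})_{z,z'\in S}$ is the Schur complement of $L$ onto $S$. It is the Laplacian of a connected network with conductances $c_{zz'}\ge0$ and diagonal entries $c_z$. Its quadratic form is the minimum of $Q$ over all extensions from $S$ to $\mathcal N$. For $R\subsetneq S$, let $H_R$ have columns $H_z$, $z\in R$. Block inversion gives

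$$G_{S\setminus R}=G_S+H_R\tilde L_{RR}^{-1}H_R^T. \tag{8}$$

In particular, $\rho_z=\sum_\omega((d^\omega)^TH_z)^2/c_z$.

### B. Proof of Lemma 1

*Part 1.* Let $V$ be feasible. Its loss is $Q(V)$. Put $u=b\mathbf 1-V$ and $I_i=d_i/V_i\ge d_i/b$. Then $u\ge0$ and $Lu=I$ off $S$, so comparison gives $G_Sd/b\le u\le(b-a)\mathbf 1$. For $f=G_SI$ we have $f^TLu=Q(f)$. Hence

$$Q(V)=Q(u)\ge Q(f)=I^TG_SI\ge J_d(S)/b^2.$$

Conversely, suppose $\|G_Sd\|_\infty\le a(b-a)$. The continuous map $V\mapsto b\mathbf 1-G_S(d/V)$, with entrywise division, sends $[a,b]^n$ into itself. A fixed point satisfies the load equations off $S$. On $S$ it equals $b$, so $g_i=d_i+V_i(LV)_i\ge0$. Its loss is $(d/V)^TG_S(d/V)\le J_d(S)/a^2$.

*Part 2.* Let $\gamma_s=\overline g_s/(b(b-a))$. If $t\Delta'(S')\le a(b-a)$, apply part 1 in the enlarged network. The new lines at sites outside $S$ carry no current. The new line at $s\in S$ delivers the power $V_s\gamma_s(b-V_s)\in[0,\overline g_s]$. So $S$ carries $t\hat d$.

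Conversely, let $V$ be feasible for $t\hat d$. Put $u_i=b-V_i+2(b-a)$ on $\mathcal N$. Put $u_{s'}=0$ for $s\in S$, and $u_{s'}=u_s$ for $s\in\mathcal F\setminus S$. For $s\in S$,

$$\gamma_su_s\ge2\overline g_s/b\ge g_s/V_s.$$

The enlarged Laplacian $L'$ therefore satisfies $L'u\ge t\hat d/b$ off $S'$. Comparison gives $t\Delta'(S')/b\le\max u\le3(b-a)$. ∎

### C. Proof of Lemma 2

Let $\phi_z=\max(2H_z-1,0)$. It vanishes outside $A_z$, agrees with $H_z$ on $S$, and satisfies $Q(\phi_z)\le4c_z$.

For (2), fix a scenario $d$. Put $\beta_z=d^TH_z/c_z\ge0$ and

$$E=\sum_{z\in T}\beta_z^2c_z,\qquad f=\sum_{z\in T}\beta_zH_z,\qquad f'=\sum_{z\in T}\beta_z\phi_z .$$

Then $d^Tf=E$. The off-diagonal entries of $\tilde L$ are nonpositive, so $Q(f)\le E$. Distinct $\phi_z$ are nonnegative with disjoint supports, so $\phi_z^TL\phi_{z'}\le0$ and $Q(f')\le4E$. Thus $Q(f-f')\le9E$, and $f-f'$ vanishes on $S$. By (4) and Cauchy–Schwarz,

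$$
E=d^T(f-f')+\sum_{z\in T}\beta_zd^T\phi_z
\le\sqrt E\left(3\sqrt{J_d(S)}+2\sqrt{\textstyle\sum_{z\in T}J_d(A_z^c)}\right).
$$

Hence $E\le13\big(J_d(S)+\sum_{z\in T}J_d(A_z^c)\big)$. Summing over the scenarios gives (2).

For (3), let $\psi=H_z(1-H_z)$. Then $H_z\le\phi_z^2+4\psi$ at every bus. Indeed, the right side equals $1$ where $H_z\ge1/2$, and is at least $2H_z$ elsewhere.

The function $\psi$ vanishes on $S$. For $i\notin S$, harmonicity of $H_z$ gives

$$(L\psi)_i=\sum_jy_{ij}\big(H_z(i)-H_z(j)\big)^2.$$

These numbers are nonnegative and sum to at most $2c_z$. Therefore

$$\hat d^T\psi=(G_S\hat d)^TL\psi\le2c_z\Delta(S).$$

The spectral radius of $G_X\operatorname{diag}(\hat d)$ is at most its largest row sum, which is $\Delta(X)$. So $\sum_i\hat d_if_i^2\le\Delta(X)Q(f)$ whenever $f$ vanishes on $X$. In particular, $\sum_i\hat d_i\phi_z(i)^2\le4c_z\Delta(A_z^c)$. Combining the two bounds gives (3). ∎

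### D. Proof of Lemma 3

Give each pair $\{z,z'\}\subseteq T$ the weight $c_{zz'}/c_z+c_{zz'}/c_{z'}$. The total weight is at most $|T|$. Color the members of $T$ one at a time with four colors, each time choosing the color with the least weight to the members already colored. The monochromatic pairs then have weight at most $|T|/4$.

It follows that at most half of the $z\in T$ have more than $c_z/2$ of their conductance going to their own color. Discard these, and let $R$ be the largest remaining color class. Then $|R|\ge|T|/8$ and

$$\sum_{z'\in R\setminus\{z\}}c_{zz'}\le c_z/2\qquad(z\in R). \tag{9}$$

Since $c_z>0$, this forces $R\ne S$.

By (9), $\tilde L_{RR}\succeq\frac12\operatorname{diag}(c_z)$. So (8) gives $J(S\setminus R)\le J(S)+2\sum_{z\in R}\rho_z$, and (2) gives the first claim.

Let $v=\tilde L_{RR}^{-1}H_R^T\hat d\ge0$, and let $v_z$ be its largest entry. By (9), $c_zv_z/2\le\hat d^TH_z$. By (3), $v_z\le16\Delta(S)+8\Delta(A_z^c)$. The rows of $H_R$ are nonnegative and sum to at most one, so (8) gives $\Delta(S\setminus R)\le\Delta(S)+v_z$. This is the second claim. ∎

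### E. Proof of Lemma 4

We construct one superset of $Z$ for each objective and take their union.

*1) Loss, with at most $79r$ added sites.* Start from $S=\mathcal F$, and apply the following moves while either is possible.

- Add a candidate that lowers $J$ by more than $\Lambda'/r$.
- If $|S|\ge2$, delete a member of $S\setminus Z$ whose removal raises $J$ by at most $\Lambda'/(2r)$.

The nonnegative quantity $J(S)+3\Lambda'|S|/(4r)$ falls by at least $\Lambda'/(4r)$ in each move. Since $J(\mathcal F)\le\Lambda'$, there are at most $4r+3n$ moves. At the end, (6) gives $J(S)\le J(S\cup B)+\Lambda'\le2\Lambda'$.

The size bound is trivial if $|S|=1$. Otherwise let $T$ consist of the $z\in S\setminus Z$ whose cells miss $B$, so that $|S\setminus Z|\le|T|+r$. These cells also miss $Z$. By (7) with $X=Z\cup B$, we have $\sum_{z\in T}J(A_z^c)\le\Lambda'$. No deletion is possible, so (2) gives

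$$|T|\,\Lambda'/(2r)\le13(2\Lambda'+\Lambda').$$

Thus $|T|\le78r$ and $|S\setminus Z|\le79r$.

*2) Voltage, with at most $128r$ added sites.* Let $K=L+\operatorname{diag}(\hat d)/(2\delta')$ and $\kappa_s=(K^{-1})_{ss}$. For $X\subseteq\mathcal N$, define $W_X$ by $W_X=1$ on $X$ and $KW_X=0$ off $X$. Then $0\le W_X\le1$, $KW_X\ge0$, and $W_X$ is nondecreasing in $X$. For nonempty $X$,

$$\mathbf 1-W_X=G_X\operatorname{diag}(\hat d)W_X/(2\delta').$$

This identity shows that $W_{Z\cup B}\ge1/2$. It also shows that $W_S\ge1/8$ implies $\Delta(S)\le14\delta'$. So it suffices to achieve $W_S\ge1/8$.

By linear programming, find $q\ge0$ supported on $\mathcal F$ such that $w=K^{-1}q$ satisfies

$$\tfrac12\le w_i\le1\quad(i\in\mathcal N),\qquad\sum_{s\notin Z}\kappa_sq_s\le r .$$

The choice $q=KW_{Z\cup B}$ is feasible, because it is supported on $Z\cup B$ and $\kappa_sq_s\le w_s\le1$. Put $x_s=\kappa_sq_s$ off $Z$ and $x_s=0$ on $Z$. Write $x(U)=\sum_{s\in U}x_s$.

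Start from $S=Z$. For $j\ge0$ define

$$\epsilon_j=\tfrac14(1+2^{-j}),\qquad U_j=\{i:W_S(i)<\epsilon_jw_i\}.$$

The sets $U_j$ are disjoint from $S$, and they shrink as $j$ or $S$ grows.

Phase $j$ begins with $x(U_j)\le r4^{-j}$, which holds for $j=0$. Let $U^0$ be the set $U_j$ at the start of the phase, and put

$$\Psi(S)=\sum_{i\in U^0}x_iW_S(i)\in[0,r4^{-j}].$$

While $x(U_{j+1})>r4^{-j-1}$, add the candidate that increases $\Psi$ most.

To bound this increase, let $U$ be the current $U_j$, and let $\Gamma$ be $K_{UU}^{-1}$ padded with zeros. For $s\in U$, consider $f=W_S+\Gamma(\cdot,s)/(2\kappa_s)$. It equals $1$ on $S$. It is at most $1$ at $s$, because $W_S(s)<1/2$ and $\Gamma(s,s)\le\kappa_s$. Off $S+s$ it satisfies $Kf\le0$. Hence $W_{S+s}\ge f$, and

$$\sum_{s\in U}x_s(W_{S+s}-W_S)\ \ge\ \tfrac12\Gamma q\ \ge\ \tfrac12(w-W_S/\epsilon_j).$$

The last inequality follows by comparison: $K(w-W_S/\epsilon_j)=q$ on $U$, and $w-W_S/\epsilon_j\le0$ off $U$.

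At each $i\in U_{j+1}$ the right side is at least $w_i(\epsilon_j-\epsilon_{j+1})\ge2^{-j-4}$. Multiply by $x_i$ and sum over $U_{j+1}\subseteq U^0$. Some candidate then increases $\Psi$ by at least

$$2^{-j-4}\,x(U_{j+1})/x(U)\ge2^{-j-6}.$$

So phase $j$ adds at most $64r2^{-j}$ sites, and all phases together add at most $128r$. Phases with $2^j>64r$ end without adding a site and need not be run.

The final $S$ satisfies $x(U_j)\le r4^{-j}$ for every $j$. Hence $W_S\ge w/4$ wherever $x>0$. This inequality also holds on $Z$, so it holds on the support of $q$. Off that support, $K(W_S-w/4)\ge0$. By comparison, $W_S\ge w/4\ge1/8$ everywhere. ∎

### F. Proof of Lemma 5

For each pocket $A$ in the packing, consider the sites $s\in A\cap\mathcal F$ with $\Delta(A^c+s)\le\delta$. If there are any, let $s_A$ be one that minimizes $J(A^c+s)$. Let $Z$ be the set of these $s_A$. Then $|Z|\le k$.

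*1) Most pockets contain exactly one site of $O$.* Call a pocket *cheap* if $J(A^c\cup O)\le\Lambda/\sigma$. By (7), at most $\sigma$ pockets are not cheap. A cheap pocket meets $O$, since otherwise $J(A^c)\le\Lambda/\sigma$ and $\Delta(A^c)\le\delta$, contrary to the definition of a pocket.

Call a cheap pocket *matched* if it contains exactly one site $o_A$ of $O$. Suppose there are $p_1$ matched pockets and $p_2$ other cheap pockets. Then $p_1+p_2\ge k-2\sigma$ and $p_1+2p_2\le k$, so $p_1\ge k-4\sigma$. Let $B$ be the part of $O$ outside the matched pockets. Then $|B|\le4\sigma$.

For a matched pocket, $A^c+o_A=A^c\cup O$. Hence $o_A$ is eligible, $s_A$ exists, and

$$J(A^c+s_A)\le J(A^c+o_A)\le\Lambda/\sigma,\qquad\sum_{A\text{ matched}}J(A^c+s_A)\le\Lambda. \tag{10}$$

Let $P=B\cup\{s_A:A\text{ matched}\}$. This is a nonempty subset of $Z\cup B$, so it suffices to bound $J(P)$ and $\Delta(P)$. Call a matched pocket *moved* if $s_A\ne o_A$.

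*2) The two sites in a moved pocket are electrically close.* Write $o=o_A$, $s=s_A$ and $\Gamma=G_{A^c}$. We claim that

$$\pi:=h_s^{A^c}(o)=\Gamma_{os}/\Gamma_{ss}\ge1/4. \tag{11}$$

First suppose $M:=\Delta(A^c)>4\delta$, and put $u=\Gamma\hat d$. Both sites are eligible, so (5) gives

$$u-u_oh_o^{A^c}\le\delta\mathbf 1,\qquad u-u_sh_s^{A^c}\le\delta\mathbf 1.$$

The first inequality, at a bus where $u$ is largest, gives $u_o\ge M-\delta$. The second, at $o$, gives $M\pi\ge u_s\pi\ge M-2\delta$. So $\pi\ge1/2$.

Now suppose $J(A^c)>4\Lambda/\sigma$. Give $\mathbb R^A$ the inner product defined by $\Gamma$, and restrict the scenarios to $A$. Let $v_o$ and $v_s$ be the normalized coordinate vectors of $o$ and $s$, and put

$$\theta=\langle v_o,v_s\rangle=\Gamma_{os}/\sqrt{\Gamma_{oo}\Gamma_{ss}}\ge0.$$

By (5) and (10),

$$\sum_\omega\langle d^\omega,v_o\rangle^2=J(A^c)-J(A^c+o)\ge\tfrac34J(A^c),$$

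and the same bound holds for $v_s$. The Gram matrix of $v_o,v_s$ has largest eigenvalue $1+\theta$, so

$$\langle d,v_o\rangle^2+\langle d,v_s\rangle^2\le(1+\theta)\langle d,d\rangle.$$

Summing over the scenarios gives $\theta\ge1/2$. Since $\Gamma_{os}\le\Gamma_{oo}$, we get $\pi\ge\theta^2\ge1/4$. This proves (11).

*3) Voltage drop.* Now let $u=G_P\hat d$ and $M=\Delta(P)$. Then $Lu\le\hat d$ at every bus. For a moved pocket, comparison with boundary $A^c+s$ gives

$$u\le G_{A^c+s}\hat d+M(\mathbf 1-h_s^{A^c}).$$

By (11), $u_o\le\delta+3M/4$. All other sites of $O$ belong to $P$, and $u$ vanishes there. Comparison with boundary $O$ gives

$$M\le\Delta(O)+\max_Ou\le2\delta+3M/4.$$

Thus $\Delta(P)\le8\delta$.

*4) Loss.* Fix a scenario $d$ and let $f=G_Pd$, so that $d^Tf=Q(f)=J_d(P)$. For a moved pocket let $\xi_A=f_o\,h_o^{A^c+s}$. Let $Q_A$ be the part of $Q$ coming from lines with an endpoint in $A$.

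Kron-reduce the network onto $A^c\cup\{o,s\}$. In the reduced network, $c_o=Q(h_o^{A^c+s})$. Since $h_s^{A^c}$ is harmonic at $o$, we also have $\pi=c_{os}/c_o$. Deleting the lines inside $A^c$ before the reduction does not change $c_{os}$, and all reduced conductances remain nonnegative. As $f_s=0$, it follows that

$$Q_A(f)\ge c_{os}f_o^2=\pi\,Q(\xi_A)\ge Q(\xi_A)/4.$$

Each line touches at most two pockets. Summing over the moved pockets,

$$\sum_AQ(\xi_A)\le8Q(f),\qquad Q\Big(\sum_A\xi_A\Big)\le2\sum_AQ(\xi_A)\le16Q(f).$$

The function $f'=f-\sum_A\xi_A$ vanishes on $O$ and has $Q(f')\le25Q(f)$. Each $\xi_A$ vanishes on $A^c+s_A$. Apply (4) to $f'$ and to each $\xi_A$, and then use Cauchy–Schwarz:

$$J_d(P)=d^Tf\le\sqrt{Q(f)}\left(5\sqrt{J_d(O)}+\sqrt{8\textstyle\sum_AJ_d(A^c+s_A)}\right).$$

Hence $J_d(P)\le50J_d(O)+16\sum_AJ_d(A^c+s_A)$. Summing over the scenarios and using (10) gives $J(P)\le66\Lambda$. ∎

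### G. Proof of Theorem 1

Call a placement *$\alpha$-good* if $J\le\alpha\Lambda$ and $\Delta\le\alpha\delta$.

Line 1 is always entered with a $\sigma$-packing. If $\sigma<1/4$, the set $B$ in Lemma 5 is empty, so $Z$ is a 66-good $k$-placement. Since $\sigma$ is halved between passes, there are $O(\log(2k))$ passes.

Consider a pass with $\sigma\ge1/4$. Line 2 gives a 132-good placement with $|S|\le k+828\sigma$. Put $\mu=|S|-k+\sigma/2$, so that initially $\mu\le828.5\sigma$. Lines 4 and 5 are reached only when $|S|>k\ge1$, so the cells are defined.

If the test in line 4 fails, more than $\mu$ cells are not $(\sigma/2)$-pockets. The set $T$ in line 5 therefore exists, and

$$\sum_{z\in T}J(A_z^c)\le(828.5\sigma+1)\frac{8\Lambda}{\sigma}\le6660\Lambda,\qquad\max_{z\in T}\Delta(A_z^c)\le4\delta .$$

By Lemma 3, line 5 turns an $\alpha$-good placement into an $\alpha'$-good one, where $\alpha'+6660=27(\alpha+6660)$. It also reduces $\mu$ to at most $7\mu/8$.

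We have $828.5\,(7/8)^{56}<1/2$, and $\mu\le\sigma/2$ means $|S|\le k$. So line 5 is executed at most 56 times in a pass. Any placement returned at line 3 is therefore $C_0$-good, with $C_0=(132+6660)\,27^{56}$.

Each pass solves one linear program and polynomially many rational linear systems, all of polynomial size. ∎

### H. Proof of Theorem 2

The values of $J$ and $\Delta$ are rationals of polynomial bit length. Their nonzero values thus lie in $[2^{-N},2^N]$ for a computable $N$ that is polynomial in the input size.

Fix $\delta$, and run the algorithm for every power of two $\Lambda$ between $2^{-N}/(4C_0)$ and $2^N$. Abandon a run if a step cannot be carried out or a proved step bound is exceeded. Among the returned $k$-placements with $\Delta\le C_0\delta$, keep the one with the least $J$. By Theorem 1, it satisfies

$$J(S)\le2C_0J(O)\quad\text{for every $k$-placement $O$ with }\Delta(O)\le\delta. \tag{12}$$

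This includes the case $J(O)=0$, in which the smallest $\Lambda$ forces $J(S)=0$.

*Part 1.* Taking $\delta=2^N$ in (12) minimizes $J$ within a factor $2C_0$. Fixing $\Lambda=2^N$ and searching over $\delta$ does the same for $\Delta$.

*Part 2.* Minimize $\Delta'$ within a factor $2C_0$ in the enlarged network of Lemma 1, with the new buses as candidates. The two bounds in that lemma differ by the factor $3b/a\le6$. So $t(S)\ge t(O)/(12C_0)$.

*Part 3.* Take $\delta=b(b-a)/C$. By Lemma 1, every $O$ that carries $C\hat d$ has $\Delta(O)\le\delta$. The placement $S$ in (12) has $\Delta(S)\le C_0\delta\le a(b-a)$. By Lemma 1 and Assumption 2, both $S$ and $O$ carry $\hat d$ and every scenario. Finally,

$$\ell(S)\le\frac{J(S)}{a^2}\le\frac{2C_0J(O)}{a^2}\le2C_0\frac{b^2}{a^2}\,\ell(O)\le C\,\ell(O).\qquad∎$$
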